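\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\def\keywords#1{\par\noindent{\small\textbf{Keywords:} #1}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\GI}{\mathcal{G}_I}
\newcommand{\X}{\mathcal{X}}

\title{A Simpler Proof of the Treewidth Theorem for the Time-Expanded
Multi-Commodity Flow QUBO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nikolidaki recently proved that the QUBO encoding of multi-commodity flow on a
time-expanded graph has treewidth bounded independently of the horizon, and can
therefore be solved by a fixed-parameter algorithm. We give a simpler proof.
After a change of sign on alternate layers, every constraint fixes the sum of a
set of variables. The lower bound on the treewidth is then the size of such a
set, and the upper bound is its span when the variables are sorted by time. The
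argument needs no table of matrix entries and no case analysis of
cancellations. It also improves the upper bound from $2n_{\max}-1$ to
$(1+1/K)n_{\max}-1$, for $K$ commodities and $n_{\max}$ variables per layer,
which is asymptotically tight as $K$ grows. The same identity gives a matrix
product operator whose bond dimension does not depend on the number of links or
bits.
\end{abstract}

\keywords{Time-expanded graphs; multi-commodity flow; QUBO; treewidth;
bandwidth; matrix product operators}

\section{Introduction}
\label{sec:intro}
Routing in a network whose links change over time can be modelled as a flow
problem on a layered graph, with one copy of the network for each time step.
Nikolidaki~\cite{source} encodes the integral minimum-cost version as a
quadratic unconstrained binary optimization problem (QUBO). Her central finding
is that its complexity is governed by the size of a layer and not by the number
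$T$ of layers.

Suppose there are $K$ commodities and $B$ bits per flow value. Let
$\delta_{\max}$ be the maximum degree of the layered graph, and $\beta$ the
largest number of variables in two consecutive time steps. The interaction graph
$\GI$ of the QUBO then satisfies
\begin{equation}
 B\max\{K+1,\delta_{\max}\}-1\;\le\;\tw(\GI)\;\le\;\beta-1,
 \label{eq:main}
\end{equation}
and a minimiser can be found in time $O((T-2)\beta^22^\beta)$
\cite[Theorems~2 and~3]{source}. We take this to be the main theorem
of~\cite{source}, and we prove it in full from the definitions.

\paragraph{Why a simpler proof is possible.}
The proof in~\cite{source}, the only one we know of, is elementary, and most of
its work goes into identifying $\GI$. It expands the objective into cost,
capacity and conservation matrices, and tabulates their entries. These have
mixed signs, so it examines how two edges can meet in order to exclude
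cancellation, and then checks the layers involved in each case. After that it
builds a path decomposition and runs a dynamic programme with introduce and
forget steps.

The mixed signs come from the choice of variables. The edges entering a node are
one time step earlier than the edges leaving it. Negating the variables of every
second time step therefore turns ``outflow minus inflow'' into a plain sum.
Capacity and conservation constraints now have the same form, and nothing can
cancel.

\paragraph{Techniques.}
This substitution is our only lemma (Lemma~\ref{lem:normal}). It shows that
$\GI$ is a union of cliques, one for each constraint. Once the variables are
sorted by time, the two sides of~\eqref{eq:main} come from the size and the span
of these cliques. The QUBO matrix is thus a band matrix, and the algorithm is a
single recurrence over a sliding window of bits.

\paragraph{Summary of results.}
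Theorems~\ref{thm:tw} and~\ref{thm:fpt} are the main theorem, with $\beta$
replaced by $\min\{\beta,(1+1/K)n_{\max}\}$. Here $n_{\max}$ bounds the number
of variables per time step, and $\beta$ can equal $2n_{\max}$. The whole proof
is in Sections~\ref{sec:structure}--\ref{sec:fpt}.

The remaining results are complements. Proposition~\ref{prop:tight} shows that
the upper bound cannot in general be brought close to the lower bound, which
answers a question in~\cite{source}. Proposition~\ref{prop:mpo} derives the
second structural result of~\cite{source} from the same lemma, without a rank
factorisation, and lowers the bond dimension from $n_{\max}+2$ to $K|V|+2$ for a
network with vertex set $V$. The third structural result, positivity of the
annealing gap, is included for completeness. Its proof is a textbook argument,
and we claim no new simplification there.

\paragraph{Related work.}
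The model, the original statements, and the insight that locality in time bounds
the width are due to~\cite{source}. Our lower bound uses the same cliques as
that paper. The tools are classical. The change of sign is the one that relates
the oriented and unoriented incidence matrices of a bipartite graph, and hence
its Laplacian and signless Laplacian~\cite{bh}. That bandwidth bounds treewidth
is standard~\cite{bodlaender}. The recurrence is the Viterbi
algorithm~\cite{forney}, which Ungerboeck~\cite{ungerboeck} applied to banded
quadratic forms; for general bounded treewidth see~\cite{chj}. The tightness
proof adapts the usual argument with crosses in a grid (see~\cite{st}), and the
triangular operator matrix is the standard one for nearest-neighbour
Hamiltonians~\cite{fnd}. Explicit, exponentially small lower bounds on
transverse-field gaps appear in~\cite{mn} and~\cite[Appendix~D]{akr}.

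\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:problem} fix the definitions.
Section~\ref{sec:treewidth} contains the main proof and the tightness example.
Sections~\ref{sec:mpo} and~\ref{sec:gap} treat the operator representation and
the gap, and Section~\ref{sec:conclusions} sums up. Appendix~\ref{app:np}
shortens the NP-hardness reduction of~\cite{source}.

\section{Background}
\label{sec:background}
A QUBO minimises $H(x)=x^\top Qx+\mathrm{const}$ over $x\in\{0,1\}^n$, with $Q$
symmetric. Its \emph{interaction graph} $\GI$ joins distinct variables $i,j$
when $Q_{ij}\ne0$. Its Ising Hamiltonian is, up to an additive constant, the
diagonal operator with entries $H(x)$. Running times count arithmetic
operations.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag,
to each node of a tree. Every edge must lie in a bag, and the bags containing
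any given vertex must form a non-empty subtree. The \emph{treewidth} is the
least possible size of a largest bag, minus one.

Pairwise intersecting subtrees of a tree have a common node (the Helly
property). In particular, every clique lies in a bag.

\section{Problem Formulation}
\label{sec:problem}
We use the model and notation of~\cite{source}.

\subsection{Flows on the Time-Expanded Graph}
The graph $\mathcal{G}^T$ has a node $v_t$ for each $v\in V$ and each layer
$t=0,\dots,T-1$. For $t\le T-2$, \emph{transition $t$} consists of a
\emph{holding edge} $v_t\to v_{t+1}$ for each $v\in V$ and a \emph{transmission
edge} $u_t\to v_{t+1}$ for each arc $(u,v)$ of a given set
$E(t)\subseteq V\times V$. Put $N_L=\max_t|E(t)|$. The edges leaving and
entering a node $v$ form the sets $\delta^+(v)$ and $\delta^-(v)$, and
$\delta_{\max}$ is the largest total degree.

Each edge has an integer cost $0\le w_e\le w_{\max}$, positive on transmission
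edges. Each transmission edge has an integer capacity $1\le c_e\le C_{\max}$.
Commodity $k\in\{1,\dots,K\}$ has an integer demand $1\le r_k\le C_{\max}$ and
terminals $s_k\ne d_k$. Its supply $b_k$ is $r_k$ at $(s_k)_0$, is $-r_k$ at
$(d_k)_{T-1}$, and vanishes elsewhere.

Non-negative integers $f^k_e$ form a \emph{feasible flow} if commodity $k$ has
net outflow $b_k(v)$ at every node $v$, and $\sum_kf^k_e\le c_e$ on every
transmission edge. The goal is to minimise $\sum_{k,e}w_ef^k_e$.

\subsection{QUBO Formulation}
Let $B=\lceil\log_2(C_{\max}+1)\rceil$. Write each $f^k_e$, and a slack $z_e$
for each transmission edge, as a $B$-bit binary number. Let $x\in\{0,1\}^n$ list
all these bits. For a penalty $\rho>0$, the objective is
\begin{equation}
\begin{split}
 H(x)=\sum_{k,e}w_ef^k_e
 &+\rho\sum_{e\text{ transmission}}\Bigl(\sum_kf^k_e+z_e-c_e\Bigr)^2\\
 &+\rho\sum_{k,v}\Bigl(\sum_{e\in\delta^+(v)}f^k_e
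   -\sum_{e\in\delta^-(v)}f^k_e-b_k(v)\Bigr)^2 .
\end{split}
\label{eq:H}
\end{equation}
The first sum is linear in $x$ and is denoted by $H_{\mathrm{cost}}$.

A variable $i$ has a place value $\omega_i\in\{1,2,4,\dots,2^{B-1}\}$, a
transition $t(i)$, and a label $k(i)$. The label is the commodity for a flow bit
and $0$ for a slack bit. The \emph{block} $\X_t$ is the set of variables of
transition $t$, and $n_t=|\X_t|$. A block has at most $BN_L$ variables of label
$0$, and at most $m:=B(N_L+|V|)$ of each other label. Set
\[
 n_{\max}:=BN_L+Km=B[N_L(K+1)+|V|K],\qquad
 \beta:=\max_t(n_t+n_{t+1})\le2n_{\max}.
\]

\section{Treewidth and Fixed-Parameter Tractability}
\label{sec:treewidth}
This section proves the main theorem. It holds for every $\rho>0$.

\subsection{Structure of the Interaction Graph}
\label{sec:structure}
Call the set of variables occurring in one square of~\eqref{eq:H} a
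\emph{scope}. A transmission edge $e$ gives a scope $S_e$ of size $B(K+1)$. A
node $v$ and a commodity $k$ give a scope $S_{v,k}$ of size $B\deg(v)$. Put
\[
 y_i:=(-1)^{t(i)}\omega_ix_i,\qquad y(S):=\sum_{i\in S}y_i .
\]

\begin{lemma}[Every constraint is a sum]
\label{lem:normal}
There are constants $\gamma_S$ such that
\begin{equation}
 H=H_{\mathrm{cost}}+\rho\sum_{\text{scopes }S}\bigl(y(S)-\gamma_S\bigr)^2 .
 \label{eq:normal}
\end{equation}
Consequently, two variables are adjacent in $\GI$ exactly when they share a
scope.
\end{lemma}
\begin{proof}
Consider the square of a node in layer $t$, or of an edge in transition $t$.
Inside it, a variable has coefficient $\omega_i$ if $t(i)=t$ and $-\omega_i$ if
$t(i)=t-1$. The linear form is therefore $(-1)^ty(S)$, which
gives~\eqref{eq:normal}. For $i\ne j$, the coefficient of $y_iy_j$
in~\eqref{eq:normal} is $2\rho$ times the number of scopes containing both, and
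$y_iy_j$ is a non-zero multiple of $x_ix_j$.\qed
\end{proof}

\subsection{Treewidth Bound}
Number the variables $1,\dots,n$ in lexicographic order of $(t(i),k(i))$,
breaking ties arbitrarily. The \emph{span} of a scope $S$ is $\max S-\min S+1$.
Let $\lambda$ be the largest span.

\begin{theorem}[Treewidth]
\label{thm:tw}
For $T\ge3$,
\[
 B\max\{K+1,\delta_{\max}\}\;\le\;\tw(\GI)+1\;\le\;\lambda\;\le\;
 \min\bigl\{\beta,\ (1+\tfrac1K)\,n_{\max}\bigr\}.
\]
As in~\cite{source}, the term $K+1$ is omitted if there is no transmission edge.
\end{theorem}
\begin{proof}
The left-hand side is the size of a largest scope, and a scope is a clique. This
is the first inequality. Every edge of $\GI$ lies in a scope, and so in an
interval of $\lambda$ consecutive variables. These intervals, arranged along a
path in their natural order, form a tree decomposition. This is the second.

A scope lies in at most two consecutive blocks, so $\lambda\le\beta$, which
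completes~\eqref{eq:main}. More precisely, a scope lies either in one block or
in a stretch running from $(t-1,k)$ to $(t,k)$ with $k\ge1$. Such a stretch
passes through label $k$ twice and through every other label once. Hence
$\lambda\le n_{\max}+m\le(1+1/K)n_{\max}$.\qed
\end{proof}

\subsection{Fixed-Parameter Tractability}
\label{sec:fpt}
\begin{theorem}[Exact minimisation]
\label{thm:fpt}
For $T\ge3$, a minimiser of $H$ can be computed in time $O(n\lambda2^\lambda)$,
and hence in time $O((T-2)\beta^22^\beta)$.
\end{theorem}
\begin{proof}
Each variable lies in at most three scopes, each of size at most $\lambda$, so
computing $Q$ takes time $O(n\lambda)$. Up to a constant, $H=g_1+\dots+g_n$,
where $g_j=x_j(Q_{jj}+2\sum_{i<j}Q_{ij}x_i)$. By Lemma~\ref{lem:normal}, $g_j$
depends only on the word $x_{j-\lambda+1}\cdots x_j$; positions below $1$ hold
dummy bits, which are ignored.

Let $F_j$ be the minimum of $g_1+\dots+g_j$ as a function of the last
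$\lambda-1$ bits $x_{j-\lambda+2}\cdots x_j$. Then $F_0=0$, and for
$u\in\{0,1\}^{\lambda-2}$ and $b\in\{0,1\}$,
\[
 F_j(ub)=\min_{a\in\{0,1\}}\bigl[F_{j-1}(au)+g_j(aub)\bigr].
\]
There are $n2^{\lambda-1}$ values, and each takes time $O(\lambda)$. Tracing the
choices of $a$ back from a minimum of $F_n$ gives a minimiser of $H$. Finally,
$\lambda\le\beta$, and $n\le(T-2)\beta$ because the $T-2$ pairs of consecutive
blocks cover all variables.\qed
\end{proof}

This completes the proof of the main theorem.

\subsection{Tightness of the Upper Bound}
\begin{proposition}[Tightness]
\label{prop:tight}
Let $E(t)=E$ for all $t$, where $(V,E)$ is weakly connected, $|V|\ge2$, and
every vertex has equal in-degree and out-degree. If $T>Km$, then
\[
 \tw(\GI)+1\;\ge\;Km\;\ge\;\frac{K}{K+1}\,n_{\max}.
\]
\end{proposition}
\begin{proof}
At each node of an inner layer, match the entering edges with the leaving edges.
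This splits $\mathcal{G}^T$ into $N_L+|V|$ edge-disjoint paths from the first
layer to the last. Following a fixed bit of a fixed commodity along one of them
gives a path in $\GI$. We obtain $Km$ disjoint paths $P$, each meeting every
block.

Each block is connected in $\GI$. Indeed, a transmission edge $u_t\to v_{t+1}$
shares a node with the holding edges of $u$ and of $v$ in transition $t$. Since
$(V,E)$ is weakly connected, the bits of each commodity in $\X_t$ are connected.
The scopes $S_e$ join the commodities to each other and to the slack bits.

The sets $P\cup\X_t$ are therefore connected, and any two of them intersect. In
a tree decomposition, the bags meeting a connected set form a subtree. By the
Helly property, one bag meets all the sets $P\cup\X_t$. A bag with fewer than
$Km$ variables would miss some $P$ and some $\X_t$, so this bag has at least
$Km$. Finally, $n_{\max}\le(K+1)m$.\qed
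\end{proof}

For a directed cycle, $\delta_{\max}=4$, so the lower bound in~\eqref{eq:main}
does not depend on $|V|$. For long horizons the treewidth is nevertheless at
least $2KB|V|-1$.

\section{Matrix Product Operator Representation}
\label{sec:mpo}
Take the blocks as the sites of a chain. A \emph{matrix product operator} (MPO)
of bond dimension $D$ is a fixed entry of a product $A_0\cdots A_{T-2}$, where
$A_t$ is a $D\times D$ matrix of operators on site $t$. We identify a function
of $\X_t$ with the corresponding diagonal operator.

\begin{proposition}[Bond dimension]
\label{prop:mpo}
The Ising Hamiltonian of~\eqref{eq:H} is an MPO of bond dimension $K|V|+2$.
\end{proposition}
\begin{proof}
In~\eqref{eq:normal}, the scopes meeting both $\X_{t-1}$ and $\X_t$ are the
$K|V|$ scopes $S_{v,k}$ with $v$ in layer $t$. Each couples the two blocks
through the single product $2\rho\,y(S\cap\X_{t-1})\,y(S\cap\X_t)$. The
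Hamiltonian is thus $\sum_th_t+\sum_{t\ge1}p_{t-1}q_t$, where $h_t$, the row
vector $p_t$ and the column vector $q_t$ depend only on $\X_t$, and the vectors
have length $K|V|$. We absorb constants into $h_0$ and take $q_0$ and $p_{T-2}$
to be zero. Put
\[
 A_t=\begin{pmatrix}1&p_t&h_t\\0&0&q_t\\0&0&1\end{pmatrix}.
\]
By induction, the first row of $A_0\cdots A_t$ is
$\bigl(1,\ p_t,\ \sum_{\tau\le t}h_\tau+\sum_{1\le\tau\le t}p_{\tau-1}q_\tau\bigr)$.
For $t=T-2$, its last entry is the Hamiltonian.\qed
\end{proof}

The holding edges alone give $n_t\ge BK|V|$. The proposition therefore implies
the bound $\min(n_t,n_{t+1})+2$ of~\cite[Proposition~4]{source} at every bond.

\section{The Annealing Gap}
\label{sec:gap}
This section proves the remaining structural result
\cite[Theorem~4 and Corollary~1]{source}. We follow~\cite{source}, except that
the standard variational argument replaces the appeal to the Perron--Frobenius
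theorem.

\subsection{Positivity of the Gap}
Let $H_p$ be a real diagonal operator on $n$ qubits. Let $\Delta(s)$ be the
difference between the two lowest eigenvalues, counted with multiplicity, of
$-(1-s)\sum_i\sigma^x_i+sH_p$, where $\sigma^x_i$ flips bit $i$.

\begin{theorem}[Positive gap]
\label{thm:gap}
We have $\Delta(s)>0$ for $0\le s<1$. If $H_p$ has a unique ground state, then
$\min_{s\in[0,1]}\Delta(s)>0$. Otherwise $\Delta(1)=0$.
\end{theorem}
\begin{proof}
Suppose $s<1$ and $\Delta(s)=0$. The ground space has dimension at least two, so
it contains a real vector $\psi\ne0$ with a zero coordinate. The off-diagonal
entries are non-positive, so the entrywise absolute value $|\psi|$ has no
greater energy and is also a ground state. At a zero $x$ of $\psi$, the
eigenvalue equation for $|\psi|$ reads $(1-s)\sum_{x'}|\psi(x')|=0$, summed over
the neighbours $x'$ of $x$ in the cube. Zeros therefore spread to the whole
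cube, a contradiction.

By definition, $\Delta(1)>0$ exactly when $H_p$ has a unique ground state. In
that case $\Delta$ is positive and continuous on $[0,1]$, so its minimum is
positive.\qed
\end{proof}

\subsection{Optimal Flows and Bounded Windows}
Suppose a feasible flow exists, and let $\mathrm{OPT}$ be the least cost.
Summing conservation over layers $0,\dots,t$ shows that a feasible flow sends
exactly $r_k$ units of commodity $k$ across transition $t$. Its values and
slacks thus lie in $[0,C_{\max}]$, so it has exactly one encoding on which all
squares in~\eqref{eq:H} vanish. There $H$ equals its cost. Every string that is
not such an encoding has a non-zero integer residual, and so has $H\ge\rho$.

For $\rho>\mathrm{OPT}$, and in particular for the choice
$\rho=w_{\max}(T-1)\sum_kr_k+1$ of~\cite{source}, the minimisers of $H$ are
therefore in bijection with the optimal flows. By Theorem~\ref{thm:gap}, the
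minimum gap is positive exactly when the optimal flow is unique.

Bounding $T$, $|V|$, $K$, $C_{\max}$ and $w_{\max}$, and taking $\rho$ from a
finite set of such penalties, leaves finitely many instances. Those with a
unique optimum thus share a positive lower bound on the gap.

\section{Conclusions}
\label{sec:conclusions}
With alternating signs, all constraints of the time-expanded flow QUBO take one
form. The sizes of their scopes bound the treewidth from below. The spans bound
it from above and give the exact algorithm. The number of scopes crossing a
layer bounds the bond dimension. The argument does not address the two open
problems of~\cite{source} on horizon-independent gaps and on warm starts.

\begin{thebibliography}{99}
\bibitem{akr} B.~Altshuler, H.~Krovi, J.~Roland. Adiabatic quantum optimization
fails for random instances of NP-complete problems. arXiv:0908.2782, 2009.
\bibitem{bodlaender} H.~L.~Bodlaender. A partial $k$-arboretum of graphs with
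bounded treewidth. \emph{Theoret. Comput. Sci.} 209:1--45, 1998.
\bibitem{bh} A.~E.~Brouwer, W.~H.~Haemers. \emph{Spectra of Graphs}. Springer,
2012.
\bibitem{chj} Y.~Crama, P.~Hansen, B.~Jaumard. The basic algorithm for
pseudo-Boolean programming revisited. \emph{Discrete Appl. Math.} 29:171--185,
1990.
\bibitem{eis} S.~Even, A.~Itai, A.~Shamir. On the complexity of timetable and
multicommodity flow problems. \emph{SIAM J. Comput.} 5:691--703, 1976.
\bibitem{forney} G.~D.~Forney, Jr. The Viterbi algorithm. \emph{Proc. IEEE}
61:268--278, 1973.
\bibitem{fnd} F.~Fr\"owis, V.~Nebendahl, W.~D\"ur. Tensor operators:
constructions and applications for long-range interaction systems.
arXiv:1003.1047, 2010.
\bibitem{mn} S.~Morita, H.~Nishimori. Mathematical foundation of quantum
annealing. arXiv:0806.1859, 2008.
\bibitem{source} A.~Nikolidaki. Learning-augmented QUBO for time-expanded
multi-commodity flow. arXiv preprint, November 2026.
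\bibitem{st} P.~D.~Seymour, R.~Thomas. Graph searching and a min-max theorem for
tree-width. \emph{J. Combin. Theory Ser. B} 58:22--33, 1993.
\bibitem{ungerboeck} G.~Ungerboeck. Adaptive maximum-likelihood receiver for
carrier-modulated data-transmission systems. \emph{IEEE Trans. Commun.}
22:624--636, 1974.
\bibitem{vygen} J.~Vygen. NP-completeness of some edge-disjoint paths problems.
\emph{Discrete Appl. Math.} 61:83--90, 1995.
\end{thebibliography}

\appendix
\section{NP-Hardness}
\label{app:np}
This appendix is independent of the main theorem. Like
\cite[Theorem~1]{source}, it starts from the following published
result~\cite{eis,vygen}: it is NP-complete to decide whether an acyclic digraph
with integer capacities has an integral two-commodity flow meeting given
demands. Using one time step per vertex, instead of one per arc, lets us verify
both directions together and avoid decomposing flows into paths.

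\begin{theorem}[NP-completeness]
Deciding whether $\mathcal{G}^T$ has a feasible flow of cost at most a given
integer $\Gamma$ is NP-complete, even for $K=2$.
\end{theorem}
\begin{proof}
The flow is a certificate of polynomial size. For hardness, take an acyclic
instance $G$ and number its vertices $0,\dots,T-1$ so that every arc $(u,v)$ has
$u<v$. Let $E(t)$ consist of the arcs with tail $t$, and keep the capacities and
commodities. Give every edge cost $1$ and put $\Gamma=(T-1)(r_1+r_2)$, which is
then the cost of every feasible flow.

The transmission edges correspond bijectively to the arcs of $G$. Fix
non-negative integer flow values on them within the capacities, and consider a
commodity $k$ and a vertex $v$. Let $a_t$ be $r_k\mathbf{1}[v=s_k]$ plus the net
inflow of commodity $k$ into $v_0,\dots,v_t$ along transmission edges.
Conservation at $v_0,\dots,v_{T-2}$ says exactly that the holding edge
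$v_t\to v_{t+1}$ carries $a_t$. Conservation at $v_{T-1}$ then says that
$a_{T-1}=r_k\mathbf{1}[v=d_k]$, which is conservation at $v$ in $G$.

It remains to see that this last condition makes every $a_t$ non-negative. Flow
is transmitted from $v$ only in layer $v$, and it arrives only in layers at most
$v$. Hence $a_t\ge0$ for $t<v$, and $a_t=a_{T-1}\ge0$ for $t\ge v$.\qed
\end{proof}

\end{document}
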